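\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\sH{\mathsf{H}}
\let\leqa\lesssim
\let\geqa\gtrsim

\begin{document}

\title{{\it Corners That Jump}\/:\\ \LARGE Discontinuities at Algebraic Gains in a Four-User Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A four-user Gaussian interference channel is exhibited for which a corner point of the capacity region is a discontinuous function of one cross gain, at finite SNR. At each nonzero real algebraic gain of degree $D$, the corner point jumps once the SNR exceeds a threshold that depends on the gain. As the SNR grows, the jump is asymptotic to $1/D$ times the single-user capacity. At almost every gain, the ratio of the jump to that capacity tends to zero. Thus the continuous formulas that give the corner points for two users have no general counterpart for four.
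\end{abstract}

\section{Introduction}

This paper asks how far the determination of corner points extends beyond two users. For two users the picture is complete. Costa's corner point~\cite{Costa} was established by Polyanskiy and Wu~\cite{PW} and by Bustin, Poor and Shamai~\cite{BPS}. Rioul~\cite{Rioul} then derived all corner points from a few properties of almost Gaussian vectors and almost lossless additions. The answers are elementary expressions, continuous in the cross gains as long as these do not vanish.

We show by an example that this fails for four users. The obstruction is the very property that settles the two-user case: a receiver working at capacity learns its total interference to any fixed precision. Two such receivers can therefore tell an exact algebraic relation between gains from an approximate one, however good the approximation. In our example, the jump $J(\lambda)$ of a corner point at the gain $\lambda\neq0$ satisfies
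\begin{equation}\label{main}
\liminf_{P\to\infty}\frac{J(\lambda)}{\frac12\log(1+P)}=
\begin{cases}1/D&\text{if $\lambda$ is algebraic of degree $D$,}\\ 0&\text{if $\lambda$ is transcendental,}\end{cases}
\end{equation}
where $P$ is the SNR. The lower limit is a limit for all algebraic $\lambda$ and almost all transcendental $\lambda$. We also find, to first order, how the corner point varies near each algebraic gain, and we compute one jump exactly at moderate SNR.

The closest earlier result is that of Etkin and Ordentlich~\cite{EO}: with three or more users, the degrees of freedom are discontinuous at rational gains (see also~\cite{Motahari,WSV}). That discontinuity arises when $P$ is sent to infinity first. At finite SNR, its counterpart is an outage set in constant-gap approximations~\cite{NM,OEN}. In~\eqref{main} the limits are taken in the opposite order, so that the discontinuity is present at a fixed SNR, and its size is determined for every degree. We know of no earlier result of this kind.

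\section{Definitions and Notations}

Random vectors take values in $\R^n$, logarithms are natural unless a base is shown, and $Z,Z',Z''$ are independent standard Gaussian vectors, independent of the inputs. For a real gain $\mu\neq0$, consider the channel
\begin{equation}\label{channel}
\begin{aligned}
Y_1&=X_1+\sqrt a\,(X_3+X_4)+Z, &\qquad Y_3&=X_3+Z,\\
Y_2&=X_2+\sqrt a\,(X_3+\mu X_4)+Z, & Y_4&=X_4+Z.
\end{aligned}
\end{equation}
The four messages are independent and uniform. Sender $i$ maps its message to $X_i$, and receiver $i$ must recover it from $Y_i$ with vanishing average error probability. The power constraints are $\|X_i\|^2\le nP_0$ for $i=1,2$ and $\|X_i\|^2\le nP$ for $i=3,4$, with $P_0,P>0$. Put
\[
C_0=\tfrac12\log(1+P_0),\qquad C=\tfrac12\log(1+P),\qquad \sigma^2=\frac{1+P_0}{a}.
\]
\emph{We assume throughout that $\sigma<1$, and $\sigma$ is held fixed when $P\to\infty$.} One may think of $P_0=1$ and $a=4$. When user 4 is silent, interference is then very strong~\cite{Carleial}, so $(C_0,C_0,C,0)$ belongs to the (closed) capacity region.

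\begin{definition}[Corner point, loss and jump]
Let $C'_4(\mu)$ be the largest $R_4$ such that $(C_0,C_0,C,R_4)$ is in the capacity region. The \emph{loss} at $\mu$ and the \emph{jump} at $\lambda$ are
\[
\Delta(\mu)=C-C'_4(\mu),\qquad J(\lambda)=\limsup_{\mu\to\lambda}|C'_4(\mu)-C'_4(\lambda)|,
\]
both taken at fixed $P$.
\end{definition}

As for two users, the corner point $(C_0,C_0,C,C'_4)$ is obtained by maximizing the rates one after another. In all converse arguments, the $X_i$ come from a sequence of codes with vanishing error whose rates tend to this point. Following~\cite{Rioul}, $A_n\leqa B_n$ means $A_n\le B_n+o(n)$. We abbreviate the data processing inequality as DPI and the Gaussian maximum entropy bound as MaxEnt.

The \emph{height} of an integer polynomial $f=\sum_{i=0}^Dc_ix^i$ of degree $D$ is $\max_i|c_i|$. Its \emph{length} is $\ell(f)=\sum_{i=0}^D\log_2(2+|c_i|)$, which is at least $D+1$.

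\section{Preliminaries}

The first lemma is the argument of~\cite{PW,Rioul} for Costa's corner point, applied to a sum of interferers. A formulation in terms of the MMSE is given in~\cite{BPS}. We include the short proof.

\begin{lemma}\label{flat}
Let $S$ be $X_3+X_4$ or $X_3+\mu X_4$. For every fixed $\varepsilon>0$,
\[
I(S;S+\varepsilon Z)\leqa I(S;S+\sigma Z).
\]
\end{lemma}

\begin{proof}
Take $S=X_3+X_4$; the other case is identical. Let $V=X_1+Z$ and let $V^G$ be white Gaussian of variance $1+P_0$. By Fano's inequality,
\begin{equation}\label{fano}
h(V^G)-h(Z)=nC_0\leqa I(X_1;Y_1)=h(\sqrt aS+V)-h(\sqrt aS+Z).
\end{equation}
Since $I(X_1;Y_1)\le h(V)-h(Z)$, we get $D_{\rm KL}(V\|V^G)\le h(V^G)-h(V)=o(n)$. By Talagrand's inequality~\cite{Talagrand}, there is a coupling, which we take independent of $S$, with
\[
\E\|V-V^G\|^2\le2(1+P_0)D_{\rm KL}(V\|V^G)=o(n).
\]
The density $q$ of $\sqrt aS+V^G$ is a mixture of Gaussians whose centers have norm $O(\sqrt n)$. Hence
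\[
\log\frac{q(u')}{q(u)}\le\|u-u'\|\bigl(\|u\|+\|u'\|+O(\sqrt n)\bigr).
\]
By the Cauchy--Schwarz inequality, $h(\sqrt aS+V)\le-\E\log q(\sqrt aS+V)\leqa h(\sqrt aS+V^G)$.

With $\psi(t)=I(S;\sqrt tS+Z)$, inequality~\eqref{fano} now gives $\psi(a)\leqa\psi(\sigma^{-2})$. But $a>\sigma^{-2}$, and $\psi$ is nondecreasing and concave~\cite{GSV}. Therefore $\psi(t)\leqa\psi(\sigma^{-2})$ for every fixed $t$.
\end{proof}

We may thus examine the interference at a resolution far below the noise level. For a given $\varepsilon>0$ and a finitely valued $U$, write
\[
\sH(U)=\tfrac1nI(U;U+\varepsilon Z).
\]
This quantity obeys the usual rules for entropies of sums (see, e.g.,~\cite{KM}), with constants that do not involve $\varepsilon$.

\begin{lemma}\label{rules}
For independent $U,V,W$ and real $\alpha\ne0$:
\begin{enumerate}
\item[(a)] $\sH(U)\le\sH(U+V)$;
\item[(b)] $\sH(U+W+V)-\sH(U+W)\le\sH(U+V)-\sH(U)$;
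\item[(c)] $\sH(\alpha U+\alpha V)-\sH(\alpha U)\le\sH(U+V)-\sH(U)$ if $|\alpha|\le1$;
\item[(d)] $|\sH(\alpha U)-\sH(U)|\le\bigl|\log|\alpha|\bigr|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $n\sH(U+V)-n\sH(U)=I(V;U+V+\varepsilon Z)$. This gives (a), and also (b) and (c) by the DPI. For (d) we may assume $|\alpha|\ge1$. Then $\sH(\alpha U)\ge\sH(U)$ by the DPI, while $h(\alpha U+\varepsilon Z)\le h(\alpha U+\alpha\varepsilon Z)=h(U+\varepsilon Z)+n\log|\alpha|$.
\end{proof}

\section{The Corner Point Near Unit Gain}

For $\mu=1$, receivers 1 and 2 see the same interference, and lattice codes allow them to decode it without decoding its two terms~\cite{SJVJ}. The slightest change of $\mu$ removes this advantage.

\begin{proposition}\label{unit}
For every $P>0$,
\[
\lim_{\mu\to1,\ \mu\ne1}C'_4(\mu)=\min\Bigl\{C,\ \frac12\log\frac{1+2P/\sigma^2}{1+P}\Bigr\}.
\]
\end{proposition}

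\begin{proof}
Use Gaussian codebooks, and let receivers 1 and 2 first decode both $X_3$ and $X_4$, treating their own signals as noise. For $|\mu|\ge\sigma$ this achieves all $R_3,R_4\le C$ with $R_3+R_4\le\frac12\log\bigl(1+(1+\min\{1,\mu^2\})P/\sigma^2\bigr)$. The lower bound follows.

For the converse, fix $\mu\ne1$ and $0<\varepsilon<\sigma$. Write $\mathbf X=(X_3,X_4)$ and
\[
O=X_3+X_4+\varepsilon Z,\qquad O'=X_3+\mu X_4+\varepsilon Z',\qquad O''=O'+\sqrt{\sigma^2-\varepsilon^2}\,Z''.
\]
For small $\varepsilon$, linear combinations of $O$ and $O'$ give each of $X_3,X_4$ in Gaussian noise of variance less than one. Therefore
\begin{align*}
n(C+C'_4)&\leqa I(\mathbf X;O,O',O'')&&\text{(Fano)}\\
&\le I(\mathbf X;O)+I(\mathbf X;O''|O)+I(\mathbf X;O'|O'')&&\text{(independent noises)}\\
&\leqa I(\mathbf X;X_3+X_4+\sigma Z)+h(O''-O)-h(\sigma Z)&&\text{(Lemma~\ref{flat}, twice)}\\
&\le\frac n2\log\Bigl(1+\frac{2P}{\sigma^2}\Bigr)+\frac n2\log\Bigl(1+\frac{(\mu-1)^2P+\varepsilon^2}{\sigma^2}\Bigr)&&\text{(MaxEnt)}
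\end{align*}
where we used $I(\mathbf X;O'|O'')=I(\mathbf X;O')-I(\mathbf X;O'')$. Let $n\to\infty$, then $\varepsilon\to0$, then $\mu\to1$.
\end{proof}

\begin{remark}\label{example}
By~\cite[Thm.~1]{SJVJ}, every user of the symmetric three-user channel with power $P$ and squared cross gain $a\ge(1+P)^2/P$ achieves $C$. Deleting interference links and duplicating user 1 shows that $C'_4(1)=C$ for such $a$ when $P_0=P$. For $P_0=P=3$ and $a=16/3$, we obtain $C'_4(1)=\log2$, whereas $C'_4(\mu)\to\log\frac32$ as $\mu\to1$ with $\mu\neq1$.
\end{remark}

\section{Almost Vanishing Polynomials}

Proposition~\ref{unit} rests on the fact that $\mu-1$ is small but nonzero. We now replace $\mu-1$ by $f(\mu)$ for an arbitrary integer polynomial $f$. Logarithmic bounds for integer dilations are due to Bukh~\cite{Bukh} for sets and to Wu, Shamai and Verd\'u~\cite{WSV} for entropy. The next lemma is of the same family. What matters here is the exact coefficient $D$ in front of $\beta$.

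\begin{lemma}[Horner Lemma]\label{horner}
Let $U_0,U_1,\dots$ be independent copies of a vector $U$ with finite variance and finite differential entropy. Put $\nu=h(U_1+U_2)-h(U)$ and $\beta=h(U_1+\mu U_2)-h(U)$. For every integer polynomial $f$ of degree $D\ge1$,
\[
h(U_1+f(\mu)U_2)-h(U)\le D\beta+13\,\ell(f)\,\nu .
\]
\end{lemma}

\begin{proof}
To a list of reals $\alpha_1,\dots,\alpha_r$ associate the observations $O_k=\alpha_kU_0+U_k$ and the \emph{cost}
\[
I(U_0;O_1,\dots,O_r)=\sum_k\bigl[h(O_k|O_1,\dots,O_{k-1})-h(U)\bigr].
\]
The list $(1)$ costs $\nu$. The cost of a new entry $\alpha_k$ is bounded by eliminating $U_0$ with the help of earlier observations:
\begin{itemize}
\item $\alpha_k=-\alpha_i$ costs at most $\nu$, because $O_k+O_i=U_k+U_i$;
\item $\alpha_k=-\mu\alpha_i$ costs at most $\beta$, because $O_k+\mu O_i=U_k+\mu U_i$;
\item $\alpha_k=-\alpha_i-\alpha_j$ with $i\ne j$ costs at most $h(U_k+U_i+U_j)-h(U)$, which is at most $2\nu$ by the DPI.
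\end{itemize}
Combining these steps, we can append $\alpha_i\pm\alpha_j$ (with $i=j$ allowed) for $4\nu$, and $\mu\alpha_i$ for $\beta+\nu$.

Each nonzero $|c_i|$ is reached from $1$ by at most $2\log_2|c_i|$ additions. Horner's rule then reaches $f(\mu)$ with $D$ multiplications by $\mu$, at most $D$ additions or subtractions, and at most one change of sign. The total cost is at most $D\beta+(8\ell(f)+5D+2)\nu$. It is at least $I(U_0;f(\mu)U_0+U_r)$, which is the quantity to be bounded.
\end{proof}

In the other direction, adding a small multiple of a capacity-achieving code to that code raises its entropy substantially.

\begin{lemma}\label{small}
Let $X,X'$ be independent copies of $X_3$. If $0<|\eta|\le1$ and $\varepsilon=|\eta|/\sqrt2$, then for large $n$,
\[
\sH(X+\eta X')-\sH(X)\ge\min\{C,\log(1/|\eta|)\}-1 .
\]
\end{lemma}

\begin{proof}
Let $O=X+\eta X'+\varepsilon Z$ and $O'=\eta X'+\sqrt{1-\varepsilon^2}\,Z'$. Then $O-O'$ is $X$ in Gaussian noise of variance $1$, and $(O-X)/\eta$ is $X'$ in Gaussian noise of variance $\frac12$. So $X$, and then $X'$, can be decoded from $(O,O')$. As $O$ and $O'$ are independent given $X'$,
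\[
nC\leqa I(X';O,O')\le I(X';O)+I(X';O')\le n\sH(X+\eta X')-n\sH(X)+\tfrac n2\log(1+2\eta^2P).
\]
To conclude, note that $\frac{1+2\eta^2P}{1+P}\le3\max\{\frac1{1+P},\eta^2\}$ and $\frac12\log3<1$.
\end{proof}

These two lemmas cannot be compared directly, because nothing says that $X+X'$ has small entropy. We apply the Horner Lemma instead to a vector built from many copies of $X_4$. The number of copies is chosen by the pigeonhole argument familiar from the asymmetric Balog--Szemer\'edi--Gowers theorem~\cite[Ch.~2]{TaoVu}.

\begin{proposition}\label{converse}
Let $1/L\le|\mu|\le L$ and $\Delta=\Delta(\mu)$. For every $P>0$ and every integer polynomial $f$ of degree $D\ge1$ with $f(\mu)\ne0$,
\begin{equation}\label{conv}
\min\Bigl\{C,\ \log\frac1{|f(\mu)|}\Bigr\}\le D\Delta+K\,\ell(f)\,\frac{\Delta+2}{\log(\Delta+2)},
\end{equation}
where $K$ depends only on $\sigma$ and $L$.
\end{proposition}

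\begin{proof}
Put $\eta=f(\mu)$; we may assume $|\eta|\le1$. Let $\varepsilon=|\eta|/\sqrt2$ and $\tau=(\Delta+2)/\log(\Delta+2)\ge1$. Implied constants depend only on $\sigma$ and $L$, and all summands below are independent. Write $X=X_3$.

Fix $n$ so large that Lemma~\ref{small} applies and, by Fano's inequality, Lemma~\ref{flat} and MaxEnt,
\[
\sH(X)\ge C-1,\qquad\sH(X_4)\ge C-\Delta-1,\qquad\max\{\sH(X+X_4),\sH(X+\mu X_4)\}\le C+O(1).
\]
By Lemma~\ref{rules}(b), adding a copy of $X_4$ or $\mu X_4$ to a sum containing $X$ increases $\sH$ by $O(1)$. Hence, if $W_k$ and $W'_k$ are sums of $k$ copies of $X_4$,
\begin{equation}\label{absorb}
\sH(X+W_k+\mu W'_k)\le C+O(k).
\end{equation}

Take $r=\lceil\frac12\log_2(\Delta+2)\rceil$, so that $2^r=O(\tau)$. The $r$ increments $\sH(W_{2^{j+1}})-\sH(W_{2^j})$, $0\le j<r$, add up to at most $\Delta+O(\tau)$. So for some $k\le2^r$, the vector $W=W_k$ and its copy $W'$ satisfy
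\begin{equation}\label{doubling}
\sH(W+W')-\sH(W)=O(\tau).
\end{equation}
Set
\[
A=W+\mu W',\qquad b=\sH(A)-\sH(W),\qquad b'=\sH(X+A)-\sH(A).
\]
Both $b$ and $b'$ are nonnegative. By~\eqref{absorb} and $\sH(W)\ge\sH(X_4)$,
\begin{equation}\label{budget}
b+b'\le\Delta+O(\tau),\qquad\sH(X+A)-\sH(X)=O(\tau).
\end{equation}

Let $A'$ be a copy of $A$. By~\eqref{doubling} and Lemma~\ref{rules}(b),(d), adding a copy of $W$ or $\mu W$ to a sum containing $A$ increases $\sH$ by $O(\tau)$. Since $A$ contains $\mu W'$, adding a copy of $\mu^2W$ increases it by at most $\sH(\mu A)-\sH(\mu W)\le b+O(1)$. Thus
\[
\sH(A+A')-\sH(A)=O(\tau),\qquad\sH(A+\mu A')-\sH(A)\le b+O(\tau).
\]
Now let $U=A+\varepsilon Z$. For real $\alpha$, the quantity $\frac1n[h(U_1+\alpha U_2)-h(U)]$ exceeds $\sH(A+\alpha A')-\sH(A)$ by an amount between $0$ and $\frac12\log(1+\alpha^2)$, because extra noise increases entropy and decreases information. Lemma~\ref{horner} and $D\le\ell(f)$ therefore give
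\begin{equation}\label{hornerA}
\sH(A+\eta A')-\sH(A)\le Db+O(\ell(f)\tau).
\end{equation}

Finally,
\begin{align*}
\sH(X+\eta X')-\sH(X)&\le\sH(X+A+\eta A'+\eta X')-\sH(X)&&\text{(Lemma~\ref{rules}(a))}\\
&\le[\sH(X+A)-\sH(X)]+[\sH(A+\eta A')-\sH(A)]\\
&\qquad+[\sH(\eta A'+\eta X')-\sH(\eta A')]&&\text{(Lemma~\ref{rules}(b))}\\
&\le Db+b'+O(\ell(f)\tau)&&\text{(\eqref{budget}, \eqref{hornerA}, Lemma~\ref{rules}(c))}\\
&\le D\Delta+O(\ell(f)\tau)&&\text{(by \eqref{budget})}
\end{align*}
and Lemma~\ref{small} yields~\eqref{conv}.
\end{proof}

\section{Alignment at Full Rate}

Alignment schemes based on scalar constellations~\cite{EO,Motahari} give up some rate for every user. At a corner point, users 1, 2 and 3 may give up none. We therefore build the code of user 3 from random translates of a constellation, in such a way that each codeword is exactly Gaussian. Sums are protected by a linear hash, as in the scheme of K\"orner and Marton~\cite{KorM}.

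\begin{lemma}\label{code}
There are $\theta>0$ and $P_*$, depending only on $\sigma$, with the following property. Let $P\ge P_*$ and let $B_3,B_4$ be nonempty finite subsets of $[-\theta\sqrt P,\theta\sqrt P]$. Suppose that each of $S_1=B_3+B_4$ and $S_2=B_3+\mu B_4$ has at most $(1+\theta)|B_3|$ elements, at mutual distances at least $1/\theta$. Then
\[
C'_4(\mu)\ge\log|B_4|-1 .
\]
\end{lemma}

\begin{proof}
We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. Let $S$ be any of $B_3,B_4,S_1,S_2$. Its points are $1/\theta$ apart, since $S_1$ contains translates of $B_3$ and $B_4$. The number of points of $S^n$ within distance $\sqrt{2n}$ of a given $y$ is at most
\[
\sum_{v\in S^n}e^{\theta(2n-\|v-y\|^2)}\le e^{n\rho},\qquad\text{where }\rho=2\theta+\log\Bigl(1+2\sum_{j\ge1}e^{-(j-1/2)^2/\theta}\Bigr).
\]
As $\rho\to0$ with $\theta$, we can fix $\theta\le\frac12$ and $P_*>16$ so that
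\begin{equation}\label{theta}
4\rho<1,\qquad2\theta+\theta^2+3\rho+1/P_*<\log(1/\sigma).
\end{equation}

\emph{Hash.} The additive group $\Gamma\subset\R$ generated by $B_3\cup B_4\cup\mu B_4$ is free of finite rank. Choose a prime $p$ such that, in each of the four sets $S$, distinct points stay distinct modulo $p\Gamma$. Let $\varphi:\Gamma^n\to\mathbb F_p^k$ be a uniformly random homomorphism, with $k=\lceil2n\rho/\log p\rceil$. Two distinct points of $S^n$ have the same image with probability at most $e^{-2n\rho}$. The union bound gives:
\begin{itemize}
\item[($*$)] If $V\in S^n$, the pair $(V,N)$ is independent of $\varphi$, and $\|N\|^2\le2n$ w.h.p., then $V$ is recovered w.h.p.\ from $V+N$ and $\varphi(V)$.
\end{itemize}

\emph{Codebooks.} Users 1 and 2 use Gaussian codebooks of variance slightly below $P_0$, at rates just below the corresponding capacity.

For user 4, partition $B_4^n$ according to the value of $(\varphi(u),\varphi(\mu u))$. The codebook is one class, drawn with probability proportional to its size. W.h.p.\ it has at least $|B_4|^np^{-2k}/n$ elements, so its rate exceeds $\log|B_4|-1$. The transmitted $X_4$ is uniform on $B_4^n$ and independent of $\varphi$.

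For user 3, fix $P'\in[P/2,P)$ and put $R'=\max\{0,\log|B_3|-\theta^2-3\rho\}$. Since $|B_3|\le1+\sqrt P/2<\sqrt{1+P'}$, we can take $R_3$ with $R'<R_3<\frac12\log(1+P')$. Let $X$ be white Gaussian of variance $P'$, let $U$ be independent of $X$ and uniform on $B_3^n$, and call $E=X-U$ the \emph{offset}. Then
\begin{equation}\label{offset}
h(E)\ge\tfrac n2\log(2\pi eP'),\qquad I(U;E)\le\tfrac n2\log(1+\theta^2P/P')\le n\theta^2 .
\end{equation}
Given $\varphi$, draw $\lceil e^{n(R_3-R')}\rceil$ independent \emph{labels} with the law of $(E,\varphi(U))$. For each label, draw $\lceil e^{nR'}\rceil$ independent vectors $U$ from their conditional law given that label. The codewords are the sums $E+U$. Given $\varphi$, each pair $(E,U)$ has its original law. In particular it is independent of $\varphi$, and each codeword is white Gaussian. Codewords with different labels are independent.

\emph{Receivers 3 and 4.} Receiver 4 applies ($*$). Receiver 3 first finds the label by the usual threshold test on the information density. Indeed, since $R_3<\frac12\log(1+P')$, w.h.p.\ the transmitted codeword passes the test and no codeword with another label does. The receiver then subtracts $E$ and finds $U$ by ($*$).

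It remains to see that $U$ was not drawn twice under the same label. This is clear if $R'=0$. Otherwise, by~\eqref{offset} and the law of large numbers, w.h.p.
\[
\Pr(U\mid E,\varphi(U))\le np^k\Pr(U\mid E)\le e^{-n(R'+\rho)+o(n)},
\]
and the union bound applies.

\emph{Receivers $j=1,2$.} Here $Y_j/\sqrt a=E+V+N$, where $V\in S_j^n$ is $U+X_4$ or $U+\mu X_4$. The vector $N=(X_j+Z)/\sqrt a$ satisfies $\|N\|\le\sigma\sqrt n$ w.h.p. The receiver looks for a label whose offset has two properties:
\begin{itemize}
\item the density of $E$ at this offset is at most $(2\pi eP')^{-n/2}e^{n\theta}$;
\item the offset lies within $\sigma\sqrt n$ of the set $Y_j/\sqrt a-S_j^n$.
\end{itemize}
The true label qualifies w.h.p., by~\eqref{offset} and the law of large numbers. The other offsets are independent of $Y_j$, and a ball of radius $\sigma\sqrt n$ has volume at most $(2\pi e\sigma^2)^{n/2}$. So a wrong label qualifies with probability at most
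\[
e^{n(R_3-R')}\,|S_j|^n\Bigl(\frac{\sigma^2}{P'}\Bigr)^{n/2}e^{n\theta}\le\exp\bigl(n(2\theta+\theta^2+3\rho+1/P+\log\sigma)\bigr),
\]
which vanishes by~\eqref{theta}. By linearity, the label and the class of user 4 determine $\varphi(V)$. The receiver finds $V$ by ($*$), removes the interference, and decodes its own message.

Replacing by zero the codewords that violate a power constraint changes nothing w.h.p. Hence some realization of the codes has the required rates and vanishing error. Let the variances tend to $P_0$ and $P$, and the first three rates to $C_0,C_0,C$.
\end{proof}

We shall only use the following special case. Given reals $e_1,\dots,e_r$ and positive integers $N_1,\dots,N_r$, consider the \emph{progression} of rank $r$
\[
G=\Bigl\{\sum_iu_ie_i:\ u\in\Z^r,\ |u_i|\le N_i\Bigr\}.
\]
Its \emph{$M$-spread} is the ratio of the largest to the smallest value of $|\sum_iu_ie_i|$ over nonzero $u\in\Z^r$ with $|u_i|\le MN_i$. The spread is infinite if one of these values is zero.

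\begin{lemma}\label{prog}
For each $r$ there is an integer $M=M(r,\sigma)$ such that the following holds. If $P\ge P_*$ and $G$ has rank at most $r$ and $M$-spread at most $\theta^2\sqrt P$, then
\[
C'_4(\mu)\ge\log|G\cap\mu^{-1}G|-1 .
\]
\end{lemma}

\begin{proof}
Choose an integer $M_0$ with $(1+1/M_0)^r\le1+\theta$, and put $M=2(M_0+1)$. Rescale $G$ so that the smallest value in the definition of the spread is $1/\theta$. Let $B_3$ be the progression with bounds $M_0N_i$, and let $B_4=G\cap\mu^{-1}G$. Both $S_1$ and $S_2$ lie in the progression with bounds $(M_0+1)N_i$, so Lemma~\ref{code} applies.
\end{proof}

\section{The Corner Point Near Algebraic Gains}

Constellations spanned by powers of the gains go back to Motahari \emph{et al.}~\cite{Motahari}. When $\mu$ is close to a root of $f$, its powers are nearly dependent over the integers. We use instead the products $\mu^if(\mu)^j$, which sort themselves by order of magnitude. The resulting rates match Proposition~\ref{converse} to first order.

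\begin{proposition}\label{alg}
Let $\lambda\ne0$ be a real algebraic number of degree $D$, and fix $t>0$. As $P\to\infty$, we have $\Delta(\lambda)=O(1)$, whereas
\begin{equation}\label{profile}
\Delta(\mu)=\frac\Lambda D+O\Bigl(\frac\Lambda{\log\Lambda}\Bigr),\qquad\Lambda=\min\Bigl\{C,\ \log\frac1{|\mu-\lambda|}\Bigr\},
\end{equation}
uniformly for $0<|\mu-\lambda|\le P^{-t}$. The implied constants depend only on $\lambda,t,\sigma$. In particular, $C'_4$ is discontinuous at $\lambda$ for all large $P$, and
\[
J(\lambda)=\frac CD+O\Bigl(\frac C{\log C}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $f=\sum c_ix^i$ be the minimal polynomial of $\lambda$ over $\Z$, and let $F$ be its height. Below, $c$ denotes various positive constants and $\kappa\in(0,1)$ is a sufficiently small constant. The constants in the bounds on spreads do not depend on $\kappa$.

If $g\ne0$ is an integer polynomial of degree less than $D$ and height at most $T$, the norm of $c_D^{D-1}g(\lambda)$ is a nonzero integer. This gives Liouville's inequality
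\begin{equation}\label{liouville}
|g(\lambda)|\ge c\,T^{1-D}.
\end{equation}

\emph{The gain $\lambda$ itself.} Let $Q=\lfloor(\kappa\sqrt P)^{1/D}\rfloor$, and let $G$ have generators $1,\lambda,\dots,\lambda^{D-1}$ and bounds $2FQ$. By~\eqref{liouville}, its spread is $O(Q^D)$, which is at most $\theta^2\sqrt P$ for small $\kappa$. Since $f(\lambda)=0$, the set $G\cap\lambda^{-1}G$ contains every $c_D\sum_{i<D}u_i\lambda^i$ with $|u_i|\le Q$. Lemma~\ref{prog} gives $C'_4(\lambda)\ge D\log Q-1=C-O(1)$.

\emph{Achievability at nearby gains.} Put $\delta=|\mu-\lambda|$. As $\lambda$ is a simple root, $|f(\mu)|$ is within constant factors of $\delta$. Let $m$ be the largest integer with $\delta^{-m}\le\kappa\sqrt P$. For large $P$ we have $0\le m\le1/(2t)$ and
\[
Q_0=\bigl\lfloor\min\{\kappa\sqrt P\,\delta^m,\ \kappa/\delta\}^{1/D}\bigr\rfloor\ge1 .
\]
If $m=0$, let $Q=Q_0$. Otherwise let $Q$ be the largest multiple of $Q_0$ with $Q^D\le\kappa/\delta$, so that $Q^D\ge2^{-D}\kappa/\delta$. The maximality of $m$ gives $Q_0^D\ge2^{-D}\kappa^2\sqrt P\delta^m$. In both cases,
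\begin{equation}\label{sizes}
Q^D\delta\le\kappa,\qquad D\log Q\le\Lambda,\qquad\log(Q^{mD}Q_0^D)\ge C-O(1).
\end{equation}

Let $r=(m+1)D$, which is bounded. Define polynomials $\pi_{jD+i}=x^if^j$ for $0\le i<D$ and $0\le j\le m$. Put $s_k=1$ for $k<mD$ and $s_k=Q/Q_0$ for $mD\le k<r$. Consider the progression
\[
G=\Bigl\{\sum_{k<r}u_k\pi_k(\mu):\ u_k\in s_k\Z,\ |u_k|\le2FQ\Bigr\}.
\]

The sums that define its spread have the form $\sum_{j\le m}g_j(\mu)f(\mu)^j$. Here the $g_j$ are integer polynomials, not all zero, of degree less than $D$ and height $O(Q)$, and $g_m$ is divisible by $Q/Q_0$. All such sums are $O(Q)$. For heights $T=O(Q)$ we have $|g(\mu)-g(\lambda)|=O(T\delta)=O(\kappa T^{1-D})$, so~\eqref{liouville} also holds at $\mu$, with a smaller $c$. Let $j$ be the first index with $g_j\ne0$.
\begin{itemize}
\item If $j<m$, the $j$th term has modulus at least $cQ^{1-D}\delta^j$, and the later terms are $O(Q\delta^{j+1})=O(\kappa Q^{1-D}\delta^j)$. So the sum has modulus at least $cQ^{1-D}\delta^{m-1}\ge cQ\delta^m$.
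\item If $j=m$, apply~\eqref{liouville} at $\mu$ to $g_mQ_0/Q$, whose height is $O(Q_0)$. The sum has modulus at least $cQQ_0^{-D}\delta^m$.
\end{itemize}
Hence the spread is $O(Q_0^D\delta^{-m})=O(\kappa\sqrt P)$, and Lemma~\ref{prog} applies for small $\kappa$.

For $k=jD+i<r-1$, multiplication by $x$ acts by
\[
c_Dx\,\pi_k=\begin{cases}c_D\pi_{k+1}&\text{if }i<D-1,\\ \pi_{k+1}-\sum_{i'<D}c_{i'}\pi_{jD+i'}&\text{if }i=D-1.\end{cases}
\]
Since $s_k$ divides $s_{k+1}$, the set $G\cap\mu^{-1}G$ contains every $c_D\sum_{k<r-1}u_k\pi_k(\mu)$ with $u_k\in s_{k+1}\Z$ and $|u_k|\le Q$. These points are distinct because the spread is finite, and there are at least $Q^{mD}Q_0^D/Q$ of them. By~\eqref{sizes},
\begin{equation}\label{upper}
\Delta(\mu)\le\Lambda/D+O(1).
\end{equation}

\emph{Converse.} For large $P$ we have $f(\mu)\ne0$, and the left side of~\eqref{conv} is $\Lambda+O(1)$. By~\eqref{upper}, the last term of~\eqref{conv} is $O(\Lambda/\log\Lambda)$. Thus $\Lambda\le D\Delta(\mu)+O(\Lambda/\log\Lambda)$, which proves~\eqref{profile}. At fixed $P$ we have $\Lambda=C$ for all $\mu$ close enough to $\lambda$, and the formula for $J(\lambda)$ follows.
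\end{proof}

\begin{remark}
On the scale of~\eqref{profile}, user 4 does worse as $\mu$ approaches $\lambda$, until its rate levels off near $(1-1/D)C$. At $\mu=\lambda$ it recovers all of $C$ up to a constant. The jump is asymptotically the whole capacity at a rational gain, half of it at $\sqrt2$, and a third of it at $\sqrt[3]2$.
\end{remark}

The SNR at which a given jump appears depends on the gain. Since~\eqref{conv} is uniform in $f$, we can also exhibit many jumps at a single SNR.

\begin{proposition}\label{count}
There is $c>0$, depending only on $\sigma$, such that for all large $P$ the function $C'_4$ is discontinuous at every fraction $p/q\in[1,2]$ with $1\le q\le\exp(c\sqrt{\log P})$.
\end{proposition}

\begin{proof}
Let $\lambda=p/q$ and $G=\Z\cap[-N,N]$ with $N=\lfloor\theta^2\sqrt P/M(1,\sigma)\rfloor$. The set $G\cap\lambda^{-1}G$ contains the multiples of $q$ in $[-N/2,N/2]$. Lemma~\ref{prog} gives
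\[
\Delta(\lambda)\le\log q+O(1)\le c\sqrt{\log P}+O(1).
\]
Now apply~\eqref{conv} to $f=qx-p$, whose length is $O(\log2q)$. For $\mu\ne\lambda$ close enough to $\lambda$, it gives $C\le O(\log2q)\,(\Delta(\mu)+2)$. Hence $\Delta(\mu)+2\ge\sqrt{\log P}/(K'c)$ for large $P$, with $K'$ depending only on $\sigma$. If $K'c^2<1$, the two bounds are separated by a positive amount for large $P$.
\end{proof}

\section{The Corner Point Near Transcendental Gains}

For transcendental $\lambda$, Liouville's inequality is replaced by the condition
\begin{equation}\label{measure}
|g(\lambda)|\ge T^{-\omega}\quad\text{for all integer polynomials $g\ne0$ of degree less than $k$ and height at most $T$.}
\end{equation}
In Mahler's classification, $\lambda$ is \emph{not a $U$-number} if for each $k$ there is an $\omega$ such that~\eqref{measure} holds for all large $T$. This covers $e$, $\pi$ and almost every real number~\cite{Bugeaud}. For an arbitrary transcendental $\lambda$, condition~\eqref{measure} holds with $\omega=2k$ for an unbounded set of $T$, by Gel'fond's lemma in the form given by Davenport and Schmidt~\cite[Thm.~2b]{DS}.

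\begin{proposition}\label{trans}
For every real transcendental $\lambda$,
\[
\liminf_{P\to\infty}\ \frac1C\sup_{|\mu-\lambda|\le P^{-1/2}}\Delta(\mu)=0,\qquad\text{and hence}\qquad\liminf_{P\to\infty}\frac{J(\lambda)}C=0 .
\]
Both lower limits are limits if $\lambda$ is not a $U$-number.
\end{proposition}

\begin{proof}
Fix $k\ge2$, a corresponding $\omega$, and $m\ge1$. Let $T$ be large and satisfy~\eqref{measure}, and define $P$ by $\sqrt P=T^{km+\omega+2}$.

Draw $t_1,\dots,t_m$ independently and uniformly from $[0,1]$. There are at most $(3T)^{km}$ nonzero tuples $(g_1,\dots,g_m)$ of integer polynomials of degree less than $k$ and height at most $T$. For each of them, $|\sum_jt_jg_j(\lambda)|\le y$ with probability at most $2yT^\omega$. So we can fix the $t_j$ in such a way that all these sums have modulus at least $cT^{-km-\omega}$, with $c>0$ independent of $T$. If $|\mu-\lambda|\le P^{-1/2}$, replacing $\lambda$ by $\mu$ changes each sum by only $O(T^{-km-\omega-1})$.

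Let $G$ have generators $t_j\mu^i$ for $0\le i<k$ and $1\le j\le m$, with all bounds equal to $Q=\lfloor T/M(km,\sigma)\rfloor$. Its spread is $O(T^{km+\omega+1})$, which is at most $\theta^2\sqrt P$ for large $T$. The points of $G$ that do not involve $\mu^{k-1}$ belong to $\mu^{-1}G$, and there are at least $Q^{(k-1)m}$ of them. By Lemma~\ref{prog},
\[
C'_4(\mu)\ge\frac{(k-1)m}{km+\omega+2}\,C-O(1).
\]
This holds for an unbounded set of $P$, and for all large $P$ if $\lambda$ is not a $U$-number. Let $m\to\infty$, then $k\to\infty$.
\end{proof}

Propositions~\ref{alg} and~\ref{trans} together prove~\eqref{main}.

\section{Conclusion}

The almost lossless property fixes the two-user corner points in closed form. With four users, and hence with any larger number, the same property can make a corner point jump at finite SNR. In our example the jump at an algebraic gain of degree $D$ is asymptotically a fraction $1/D$ of capacity. Because these jumps are unbounded, no formula that is continuous in the nonzero gains can give the corner points even to within a constant gap independent of the SNR.

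We have not decided whether such jumps occur with three users, whether infinitely many occur at a single SNR, or whether the lower limit in~\eqref{main} is a limit at $U$-numbers.

\end{document}
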